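\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Size-Noise Tradeoff\\ in Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Bailey and Telgarsky (2018): upper and lower bounds on the Wasserstein error of a ReLU network that turns $n$-dimensional uniform noise into $d$-dimensional uniform noise, for $n<d$. For the upper bound, we sample the target first and run the tent map backwards to find the noise. For the lower bound, we replace the rearrangement, partition and convexity steps of the original proof by a single union bound. Neither bound is weakened, and we recover the original constants.
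\end{abstract}

\section{Introduction}

This paper concerns the price a generative network pays for receiving too little noise. A ReLU network with $n$ inputs and $d>n$ outputs takes its values on finitely many $n$-dimensional planes, so it can only imitate a $d$-dimensional distribution. How good can the imitation be with a given number of nodes and layers? \citet[Section~2]{BT} answered this for uniform distributions on cubes, with a construction and a lower bound. Our aim is to prove both as directly as possible.

Throughout, $1\le n<d$, and $\mu$ and $\nu$ are the uniform distributions on $[0,1]^n$ and $[0,1]^d$. Error is measured as follows, with $|\cdot|$ the Euclidean norm.

\begin{definition}
The \emph{Wasserstein distance} $W(P,Q)$ is the infimum of $\E|Z-Y|$ over all couplings, that is, over all jointly distributed pairs with $Z\sim P$ and $Y\sim Q$.
\end{definition}

The tradeoff has two halves, which we take in turn.
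\begin{description}
\item[Section \ref{upper}: The upper bound.]\hfill\\
The original proof builds a bijection between boxes of the input cube and boxes of the output cube, by following intervals of many scales through a family of tent maps. We write down a coupling instead. It uses one map at one scale, and the only thing to check is that a random preimage of a uniform point is uniform.

\item[Section \ref{lower}: The lower bound.]\hfill\\
After counting affine pieces, the original proof defines a transport distance from a distribution to a set. It bounds this distance for one plane by rearranging the target into a cylinder, splits the target according to the nearest plane, and recombines the parts with Jensen's inequality. We need none of these steps. We bound the \emph{probability} that the transport distance is small, rather than its mean, and then the contributions of the planes simply add.
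\end{description}

All proofs are given in full, and none relies on a cited result. The appendix only compares conventions for counting layers and nodes.

\subsection{Related Work}

The four numbered statements other than Lemma~\ref{orbit} are due to \citet{BT}, as are the space-filling construction and the plan of proving a lower bound by counting pieces. Their construction builds on the tent map networks of \citet{Montufar} and \citet{Telgarsky}. It was extended to nonuniform targets by \citet{PMB} and \citet{PEB}. \citet{MTY} extended the lower bound to histogram targets, keeping the cylinder lemma, the partition and Jensen's inequality. \citet{YLW} treat general targets through discrete approximations, with rates that are polynomial rather than exponential in the depth.

The tools we substitute are classical, and our contribution is to show that they suffice here. Following inverse branches is the standard way to shadow a sequence of points by an orbit of an expanding map; see \citet{Bowen} for shadowing in hyperbolic dynamics. The near independence of successive iterates of $x\mapsto kx \bmod 1$ for large $k$ was studied by \citet{Franklin}. Bounding transport cost from below by the mass of a neighborhood goes back at least to \citet{Dudley} for finite sets. It is used for curves by \citet{MT}, and by \citet[Section~5.1]{Huang} to bound the Lipschitz constant of a generator.

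We claim no novelty for the count of affine pieces. It is Schl\"afli's recurrence for hyperplane arrangements \citep[see][]{Cover}, applied layer by layer as in \citet{Raghu}, \citet{Bora} and \citet{BT}. \citet{Bora} also take a union bound over the resulting planes, for the purpose of compressed sensing.

\subsection{Notation for Neural Networks}

Let $\sigma(x)=\max\{x,0\}$. Functions of one variable act on vectors coordinatewise, and $T^j$ denotes the $j$th iterate of $T$. A network with $L\ge1$ layers is a map
\[
  A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^n\to\R^d
\]
with each $A_i$ affine. Its $i$th layer has $n_i$ nodes, where $n_i$ is the output dimension of $A_i$, and it has $N=n_1+\dots+n_L$ nodes in all. Thus we count ReLU layers and ReLU nodes, as \citet{BT} do in the proof of their upper bound (see Appendix~\ref{conventions}).

We write $f\#P$ for the law of $f(X)$ when $X\sim P$. The Lebesgue measure of a set $B$ is $m(B)$, the uniform distribution on it is $U_B$, and $v_j$ is the volume of the unit ball in $\R^j$.

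\section{Raising the Dimension of Noise}

\subsection{The Construction, Run Backwards}\label{upper}

Call $T:[0,1]\to[0,1]$ a \emph{$k$-piece tent map} if it maps each interval $[i/k,(i+1)/k]$, $0\le i<k$, affinely onto $[0,1]$. Acting on $[0,1]^n$, such a map stretches each of the $k^n$ grid cells of side $1/k$ over the whole cube. Why should its orbit look like a list of independent samples? Every point has a preimage in every cell, so going backwards in time we may steer the orbit through any cells we like.

\begin{lemma}\label{orbit}
Let $T$ be a $k$-piece tent map, let $n(q+1)\ge d$, and for $x\in[0,1]^n$ let $f(x)$ consist of the first $d$ coordinates of $(x,Tx,\dots,T^qx)$. Then $W(f\#\mu,\nu)\le\sqrt d/k$.
\end{lemma}

\begin{proof}
Draw $Y_0,\dots,Y_q$ independently from $\mu$. Put $X_q=Y_q$, and for $j=q-1,\dots,0$ let
\[
  X_j=\text{the preimage of $X_{j+1}$ under $T$ in the cell containing $Y_j$}.
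\]
Each $X_j$ has law $\mu$, by downward induction. Indeed, $X_{j+1}$ is uniform, and it is independent of $Y_j$ because it depends only on $Y_{j+1},\dots,Y_q$. So given $Y_j$, the point $X_j$ is uniform on the cell of $Y_j$, and all cells are equally likely.

Since $X_j=T^jX_0$, the first $d$ coordinates of $(X_0,\dots,X_q)$ have law $f\#\mu$. Those of $(Y_0,\dots,Y_q)$ have law $\nu$, and corresponding coordinates differ by at most $1/k$.
\end{proof}

To get a network, we let every layer apply the same small tent map.

\begin{theorem}\label{upperbound}
If $N>dL$, there is a network $f:[0,1]^n\to[0,1]^d$ with at most $N$ nodes and at most $L$ layers such that
\[
  W(f\#\mu,\nu)\le\sqrt d\,
  \left\lfloor\frac{N-dL}{nL}\right\rfloor^{-\left\lfloor L/\lceil (d-n)/n\rceil\right\rfloor}.
\]
\end{theorem}

\begin{proof}
Put $w=\lfloor (N-dL)/(nL)\rfloor$, $q=\lceil (d-n)/n\rceil$ and $s=\lfloor L/q\rfloor$. If $w\le1$ or $s=0$, the bound is at least the diameter $\sqrt d$ (possibly infinite), and a constant map will do. Otherwise let
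\[
  t_w(z)=\sigma(wz)+2\sum_{i=1}^{w-1}(-1)^i\sigma(wz-i).
\]
This starts at $0$ and has slopes $w,-w,w,\dots$ on consecutive intervals of length $1/w$, so it is a $w$-piece tent map. Composing tent maps multiplies their numbers of pieces, so Lemma~\ref{orbit} with $T=t_w^s$ gives a map $f$ with error at most $\sqrt d\,w^{-s}$.

To compute $f$, use $qs\le L$ layers. In each, $nw$ nodes apply $t_w$ once more to the current iterate of $x$. At most $d$ further nodes copy the output coordinates found so far, which are nonnegative and so pass through $\sigma$ unchanged. This takes at most $(nw+d)L\le N$ nodes.
\end{proof}

\subsection{Lower Bounds from a Union Bound}\label{lower}

For the converse, we show that the range of a network lies on few planes, and that a random point is unlikely to be near any of them.

\begin{lemma}\label{pieces}
If $f$ is a network with at most $N$ nodes and at most $L$ layers, then $\R^n$ splits into $N_A$ convex pieces with $f$ affine on each, where
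\[
  N_A\le\binom{N+nL}{nL}\le\left(e\frac{N}{nL}+e\right)^{nL}.
\]
\end{lemma}

\begin{proof}
Given affine functions $a_1,\dots,a_w$ on $\R^n$, the \emph{pattern} of a point records which of them are positive there. The points with a given pattern form a convex set. Let $R(w,n)$ be the largest possible number of patterns, so $R(0,n)=R(w,0)=1$. A pattern of $a_1,\dots,a_{w-1}$ is split in two by $a_w$ only if $a_w$ is nonconstant and, by convexity, the pattern occurs on the hyperplane $a_w=0$. Hence $R(w,n)\le R(w-1,n)+R(w-1,n-1)$, and induction with Pascal's rule gives $R(w,n)\le\binom{w+n}{n}$.

Once the patterns of the layers before layer $i$ are fixed, the inputs to its $n_i$ nodes are affine functions of $x$. Once all patterns are fixed, so is $f$. Therefore
\[
  N_A\le\prod_i\binom{n_i+n}{n}\le\binom{N+nL}{nL},
\]
since choosing $n$ items from each of $L$ disjoint groups is one way to choose $nL$ items from their union (take $n_i=0$ for unused layers). Finally, $\binom ab\le(ea/b)^b$.
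\end{proof}

The next statement has the longest proof in \citet{BT}. The constant below is the one their proof produces.

\begin{theorem}\label{gap}
Let $B\subseteq\R^d$ have positive measure and lie in a ball of radius $l$. If $f:\R^n\to\R^d$ is piecewise affine with $N_A$ pieces, then for every distribution $P$ on $\R^n$,
\[
  W(f\#P,U_B)\ge\frac{d-n}{d-n+1}\,\rho,
  \qquad\text{where}\quad
  \rho=\left(\frac{m(B)}{N_A\,v_n\,v_{d-n}\,l^n}\right)^{1/(d-n)}.
\]
\end{theorem}

\begin{proof}
The range of $f$ is covered by $N_A$ planes of dimension $n$. The points of $B$ within distance $r$ of one such plane lie in the product of a ball of radius $l$ along the plane and a ball of radius $r$ orthogonal to it. So for any coupling of $Z\sim f\#P$ and $Y\sim U_B$, a union bound gives
\[
  \Pr\bigl[|Z-Y|\le r\bigr]\le N_A\,\frac{v_nl^n\cdot v_{d-n}r^{d-n}}{m(B)}=(r/\rho)^{d-n}.
\]
Consequently
\[
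  \E|Z-Y|=\int_0^\infty\Pr\bigl[|Z-Y|>r\bigr]\,dr
  \ge\int_0^\rho\bigl(1-(r/\rho)^{d-n}\bigr)\,dr=\frac{d-n}{d-n+1}\,\rho.\qedhere
\]
\end{proof}

Specializing to the cube gives the second half of the tradeoff.

\begin{theorem}\label{lowerbound}
There is a constant $c>0$, depending only on $n$ and $d$, such that every network $f$ with at most $N$ nodes and at most $L$ layers satisfies
\[
  W(f\#\mu,\nu)\ge c\left(e\frac{N}{nL}+e\right)^{-\frac{nL}{d-n}}.
\]
\end{theorem}

\begin{proof}
Take $B=[0,1]^d$ and $l=\sqrt d/2$ in Theorem~\ref{gap}, and bound $N_A$ by Lemma~\ref{pieces}.
\end{proof}

\section{Conclusions and Future Work}

Both arguments give a little more than was asked. The coupling in Lemma~\ref{orbit} moves every point by at most $\sqrt d/k$, so the upper bound holds for Wasserstein distances of every order. The proof of Theorem~\ref{gap} applies to any target in a ball of radius $l$ whose density is at most $D$, with $1/D$ in place of $m(B)$.

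\citet{BT} also give separate results on passing between uniform and normal noise, which we have not treated. Their networks for that task approximate the normal CDF and its inverse. One might ask whether a direct coupling could replace function approximation there too, and whether it would give smaller networks.

\appendix

\section{Counting Conventions}\label{conventions}

The notation section of \citet{BT}, unlike their proof of the upper bound, lets $L$ count affine maps and includes the inputs and outputs in $N$. Both changes shrink the class of networks, so Theorem~\ref{lowerbound} holds under either reading. Here we check their effect on Theorem~\ref{upperbound}.

\subsection{Layers}

In the upper bound, $L$ has to count ReLU layers. Take $n=1$ and $d=2$, and fix $L\ge2$. A network with $L$ affine maps has $L-1$ ReLU layers, so its error is $\Omega(N^{-(L-1)})$ by Theorem~\ref{lowerbound}. The upper bound would claim $O(N^{-L})$, which is false for large $N$.

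\subsection{Nodes}

In every nontrivial case ($w\ge2$ and $s\ge1$), the upper bound remains true if the $n+d$ inputs and outputs are charged to $N$. Use $T=t_w^{s-1}\circ t_{w-1}$, which has $k=(w-1)w^{s-1}\ge w^s/2$ pieces. The first layer needs no copying nodes, since it already contains $\sigma((w-1)x)=(w-1)x$. It therefore has $n(w-1)$ nodes, which is $n+d$ fewer than its allowance of $nw+d$.

In the coupling of Lemma~\ref{orbit}, the points $X_j$ and $Y_j$ are equal for $j=q$. For $j<q$ they are independent and uniform given their common cell. Each coordinate difference thus has mean square at most $1/(6k^2)$, and Cauchy--Schwarz gives
\[
  W(f\#\mu,\nu)\le\frac{\sqrt{d/6}}{k}\le\sqrt d\,w^{-s}.
\]

\end{document}
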